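# Certified Stopping in Distributed Principal Subspace Analysis: Algorithm, Instance-wise Lower Bounds, and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed orthogonal iteration finds a principal subspace with communication nearly linear in the dimension. However, it starts from a random basis, and its residual does not reveal whether it has reached the right subspace. This paper determines how far this weakness can be repaired, for data partitioned over $N$ nodes by samples or by features. First, we give a deterministic algorithm that never stops at a wrong answer. Its cost is governed by one quantity: the number of eigenvalues each node must discard before the remaining local spectral norms sum to less than $\lambda_r$. Second, we show that this quantity lower bounds the cost of every error-free interactive protocol on a random rotation of *every* data set. Third, suppose the nodes are promised that $\lambda_{r+1}/\lambda_r\le\Delta$. The optimal cost then jumps from nearly linear to quadratic at $\Delta=1/N$ for deterministic protocols, and at $\Delta=1/\sqrt N$ for error-free randomized protocols. For sample-wise data we also determine the cost of a small failure probability, up to logarithmic factors.

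## I. Introduction

Principal Subspace Analysis (PSA) compresses a data matrix $X\in\mathbb R^{d\times n}$ by projecting it onto the top $r$ eigenvectors of $M=XX^\top$. Gang, Xiang and Bajwa [1] adapted orthogonal iteration to networks without a server. Their algorithms S-DOT and SA-DOT treat data split by samples, and F-DOT treats data split by features. For a fixed network and eigengap, the first two exchange only polylogarithmically many $d\times r$ matrices from a typical random start.

These algorithms leave the stopping criterion unspecified. Theorem 1 of [1] bounds the error after $T$ iterations by $c\Delta_r^T$ plus a consensus term, where $\Delta_r=\lambda_{r+1}/\lambda_r$. The factor $c$ must depend on the initialization. Indeed, if $M$ has two distinct eigenvalues, each exact iteration multiplies the tangent of the largest principal angle by exactly $\Delta_r$, and the initial tangent is unbounded. Monitoring the residual does not help, since every invariant subspace has residual zero.

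We ask whether this guarantee can be improved so that the network is *certain* of its answer when it stops, at a comparable communication cost.

### A. Relationship to Prior Work

Later algorithms improve the convergence of [1] through tracking [2], [3] and acceleration [4], while [5] studies quantized messages. Their guarantees depend on a random or sufficiently good initialization. Fixed starting vectors are known to fail for the power and Lanczos methods [6], but this does not constrain a node that can inspect its entire local matrix.

Existing communication lower bounds address other difficulties. Frobenius-norm low-rank approximation needs $\Omega(Nrd)$ words [7]. Larger bounds are known for deterministic covariance sketching [8], for finding a null vector when the gap is polynomially small [9], and for estimating a full covariance matrix from split features [10].

The closest work is that of Price and Xun [11]. They show that mergeable summaries, which are non-interactive, need $\Omega(d^2\Delta^2)$ bits to approximate the top eigenvector. Interaction defeats that bound at constant failure probability, as orthogonal iteration shows. Our bounds allow unlimited interaction. To our knowledge, neither an instance-wise characterization nor either threshold was known.

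We use several earlier ideas. Our planted instance is a noisy version of the shared-sample instance of [11], with an added decoy eigenvalue. Its analysis combines a direct-sum argument in the style of [12] with reverse hypercontractivity, which Sahasranand and Tyagi [13] applied to distributed correlation testing. Aggregating local eigenvectors [14] and oversampling a random start [15] are standard. Defining instance optimality by averaging over symmetries follows [16].

### B. Our Contributions

Let $S_i$ be the local Gram matrix of node $i$, and let $m$ be its dimension: $m=d$ for sample-wise data and $m=n$ for feature-wise data. Define
$$\tau_k:=\sum_{i=1}^N\lambda_{k+1}(S_i),\qquad K(x):=\min\{k\ge r:\tau_k\le x\}.\tag{1}$$

For fixed $N$, accuracy and eigengap, we prove the following.

1. A deterministic algorithm with a sound stopping rule sends $\tilde O(mK((1-\eta)\lambda_r))$ bits, for every fixed margin $\eta>0$ (Theorem 1).
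2. On a random rotation of any data set, every error-free protocol sends $\Omega(mK((1+\eta)\lambda_r))-\tilde O(mr)$ bits (Theorem 2).
3. A promised eigengap produces sharp thresholds at $1/N$ and $1/\sqrt N$, and the lower bounds extend to positive failure probability (Theorem 3 and Corollary 1).
4. The quadratic cost occurs even for i.i.d. Gaussian samples, below an explicit signal strength (Corollary 2).

### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are in decreasing order and are zero beyond the dimension. Entropy $\mathrm{Ent}$, mutual information $I$ and relative entropy $D$ are in nats. The standard Gaussian measure is $\gamma$. Constants $c,C>0$ are universal unless stated otherwise, and $\tilde O,\tilde\Theta$ hide polylogarithmic factors.

Section II gives the model, Section III the algorithm, and Section IV the main results. Section V treats Gaussian data, and Section VI concludes. The main proofs are in the appendices.

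## II. Problem Formulation

### A. The Types of Data Partitions

Node $i$ of a connected network with $N\ge2$ nodes holds the block $A_i$ of a matrix $A=[A_1,\dots,A_N]$ with $m$ rows.

- For **sample-wise** data, $A=X$ and $m=d$. Node 1 must output $\hat Q\in\mathbb R^{d\times r}$. Our algorithm delivers it to all nodes.
- For **feature-wise** data, $A=X^\top$ and $m=n$, and we assume $n\ge d$. Each node outputs the rows of $\hat Q$ for its own features.

Put $S_i=A_iA_i^\top$ and $S=\sum_iS_i$. The matrices $S$ and $M$ have the same nonzero eigenvalues $\lambda_j$. We assume $r<d$ and normalize all inputs so that $\|S_i\|\le1/N$. Thus $\|S\|\le1$.

An output is *correct* if $\|QQ^\top-\hat Q\hat Q^\top\|\le\varepsilon$ for some orthonormal basis $Q$ of a top-$r$ eigenspace of $M$. For $b\in(0,1]$, let $\mathcal D(b)$ be the set of inputs with $\lambda_{r+1}\le b\lambda_r$. In particular, $\mathcal D(1)$ contains every input.

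### B. The Communication Model

The nodes share a random seed and exchange bits. The seed and the transcript so far determine who speaks next and when the protocol halts. Each message and output is a measurable function of the seed, the transcript and the node's own block. The *cost* is the total number of bits, and local computation is free.

Our lower bounds let every node see every bit, so they hold on all topologies. Our algorithm uses only the edges of a spanning tree.

A protocol is *error-free on* $\mathcal D(b)$ if, for every seed, it never halts with an incorrect output on an input in $\mathcal D(b)$. We use the standard *rectangle property*: for a fixed seed, the inputs that produce a given transcript form a product set over the nodes.

## III. Proposed Algorithm

Let $U_i$ contain the top $k$ eigenvectors of $S_i$, and let $Y=[U_1,\dots,U_N]/\sqrt N$. Then $\|Y\|\le1$. Summing the inequalities $S_i\preceq U_iU_i^\top/N+\lambda_{k+1}(S_i)I$ gives
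$$S\preceq YY^\top+\tau_kI.\tag{2}$$
Hence every direction with variance above $\tau_k$ overlaps $Y$. Power iteration started from $Y$ cannot miss such a direction, so it gives a rigorous *upper* bound on the variance left outside a candidate subspace.

**Algorithm 1: Certified Distributed Orthogonal Iteration (Cert-DOT)**

*Input:* $r$, $\varepsilon\in(0,1)$, and $b$. Take $b=1$ if no eigengap is promised.

For each round $s=1,2,\dots$ and each $k\in\{\min(2^lr,m):l=0,1,\dots\}$, set
$$j=\lfloor(2^s/k)^{1/5}\rfloor,\qquad \xi=2^{-j},\qquad T=j^2.$$
If $\xi\le\varepsilon/(100Nm)$, run the following trial.

1. Share $Y$ and $\tau_k$.
2. Draw a fresh $m\times(r+1)$ Gaussian matrix and scale it to spectral norm one, obtaining $\Omega$. The *deterministic version* uses $\Omega=0$. Compute the matrix power product $S^T[Y,\Omega]$, and let $\hat U$ contain its top $r$ left singular vectors.
3. With $P=I-\hat U\hat U^\top$, compute
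$$H=\hat U^\top S\hat U,\quad \theta=\lambda_r(H),\quad \rho=\|PS\hat U\|,\quad z=\|(PSP)^TY\|.$$
4. Set $t=\max\{\tau_k+\xi,(z/\xi)^{1/T}\}$. **Stop if $\rho\le\xi^2$ and $\theta-bt\ge\xi$.**

On stopping, output $\hat U$ for sample-wise data. For feature-wise data, node $i$ outputs $A_i^\top\hat UH^{-1/2}$.

*Finite precision.* To multiply a shared matrix by $S$, the nodes round their local products, add them along the tree, and broadcast the sum. Since $\|S\|,\|P\|\le1$, errors accumulate additively. Thus $O(j^3)$ bits per entry keep every computed matrix and scalar in Steps 1–3 within $e_0:=\xi^{T+5}$ of its exact value. Here $\hat U$ is defined exactly from the rounded matrix in Step 2.

Before Step 4, we add $e_0$ to the computed $\tau_k,\rho,z$ and subtract $e_0$ from the computed $\theta$. Each is then on the safe side of its exact value and within $2e_0$ of it. A trial uses $O(T)$ products with $O(Nk)$ columns, so it costs $O(N^2mkj^5)$ bits.

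## IV. Analysis and Discussion

We need four results from the literature.

**Proposition 1.**

(a) *(Talagrand [17].)* For any law $\nu$ on $\mathbb R^m$, there is a coupling of $x\sim\nu$ and $g\sim\gamma$ with $\mathbb E\|x-g\|^2\le2D(\nu\|\gamma)$.

(b) *(Borell [18].)* Let $\alpha,\delta>0$ satisfy $\alpha^2+\delta^2=1$, and put $\mathcal Tf(g)=\mathbb E_{z\sim\gamma}f(\alpha g+\delta z)$. For bounded $f\ge0$,
$$\mathbb E_\gamma\log\mathcal Tf\ge\delta^{-2}\log\mathbb E_\gamma f^{\delta^2}.$$

(c) *(See [19].)* An $\ell\times h$ standard Gaussian matrix has norm greater than $\sqrt\ell+\sqrt h+x$ with probability at most $e^{-x^2/2}$, for $x\ge0$.

(d) *(Davis–Kahan [20].)* Let $U$ contain the top $r$ eigenvectors of $S$. Let $\hat U$ have $r$ orthonormal columns, and put $H=\hat U^\top S\hat U$. If $\lambda_r(H)>\lambda_{r+1}$, then
$$\|UU^\top-\hat U\hat U^\top\|\le\frac{\|S\hat U-\hat UH\|}{\lambda_r(H)-\lambda_{r+1}}.$$

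### A. Communication Cost on Each Data Set

**Theorem 1.** *Both versions of Cert-DOT are error-free on $\mathcal D(b)$. For any input with $\lambda_r>\lambda_{r+1}$ and any $\eta\in(0,1)$, put*
$$\Lambda=\log\frac{Nm}{\varepsilon\eta\lambda_r}+\frac1{1-\Delta_r}.$$
*The randomized version has expected cost $O\big(N^2m\,K((1-\eta)\lambda_r/b)\,\Lambda^6\big)$. The deterministic version has cost $O\big(N^2m\,K((1-\eta)\lambda_r)\,\Lambda^6\big)$.*

The proof is in Appendix A. The algorithm does not need to know $\eta$, $\lambda_r$, $\Delta_r$ or $K$.

A protocol can be tailored to any single input, so an instance-wise lower bound must hide something. We hide only the coordinate system, by replacing $A$ with $OA$ for one Haar-distributed orthogonal matrix $O$ common to all nodes. This preserves the local spectra and all angles between local eigenspaces. For feature-wise data it preserves $M$ itself.

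The next lemma says that a short description of $O$ leaves a rotated subspace free to pass near a typical vector.

**Lemma 1.** *Let $\Pi$ be a discrete function of $O$, and let $E_1,\dots,E_N\subseteq\mathbb R^m$ be $k$-dimensional subspaces. There is a joint law of $\Pi,g,O_1,\dots,O_N$ in which $g\sim\gamma$ is independent of $\Pi$, each $(\Pi,O_i)$ is distributed as $(\Pi,O)$, and*
$$\mathbb E\,\mathrm{dist}(g,O_iE_i)^2\le2\,\mathrm{Ent}(\Pi)/k\qquad\text{for all }i.$$

**Theorem 2.** *Fix any input $A$ with $\lambda_r>\lambda_{r+1}$, under either partition. Let $\eta\in(0,1)$, $\varepsilon\le\eta\sqrt{\lambda_r}/200$ and $m\ge256r/(\eta^2\lambda_r)$. Every protocol that is error-free on $\mathcal D(1)$ has expected cost on $OA$ at least*
$$\frac\eta6\,m\,K\big((1+\eta)\lambda_r\big)-CNrm\log\frac{2N}{\eta\lambda_r}.$$

Both statements are proved in Appendix B. With $b=1$, Theorems 1 and 2 identify $mK(\lambda_r)$ as the cost of certainty, up to the margin $\eta$, the factor $N^2\Lambda^6$ and the displayed additive term. Since the upper bound is deterministic, randomization gives no further saving beyond these allowances.

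### B. Communication Cost Under a Promised Eigengap

A promise helps because an overlooked direction must have much larger variance than the one it displaces. To prove a lower bound, we must therefore construct a misleading input that also keeps the promise.

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be $\ell\times h$ standard Gaussian matrices, let $J$ be uniform on $\{1,\dots,h\}$, and let $g\sim\mathcal N(0,I_\ell)$, all independent. Fix $\delta\in(0,1)$. Under $\mathbb P_0$, node $i$ receives $Z_i$. Under $\mathbb P_1$, the $J$th column $z$ of each $Z_i$ is first replaced by $\sqrt{1-\delta^2}\,g+\delta z$. If a protocol always sends at most $L$ bits, then the two laws of $(\text{seed},\text{transcript},J,g)$ satisfy*
$$D(\mathbb P_0\|\mathbb P_1)\le\frac L{\delta^2h}.$$

Let $k_0$ be the smallest number of rows or columns in any block $A_i$.

**Theorem 3.** *Let $a,b\in(0,1]$ satisfy $Nab>1$, and put $\eta=1-(Nab)^{-1/2}$. Assume $\varepsilon\le1/10$, $r\le k_0/2$ and $\eta^2ab\,k_0\ge C$. Suppose that, among inputs with $\lambda_r\ge b/(3N)$, a protocol*

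- *has expected cost at most $B$ on each input in $\mathcal D(a)$, and*
- *halts with an incorrect output with probability at most $p$ on each input in $\mathcal D(b)$.*

*Then, under either partition,*
$$B\ge c\,\eta^4ab\,k_0\min\{\log(1/p),\ \eta^2abNm\}-Cd.$$

Both statements are proved in Appendix C. The condition $Nab>1$ is sharp. Indeed, $S_i\preceq S$ gives $\tau_r\le Na\lambda_r$ on $\mathcal D(a)$. If $Nab<1$, Theorem 1 therefore applies with $K=r$.

**Corollary 1.** *Fix $N$, $\Delta\in(0,1)$ and $\varepsilon\le1/10$. Consider sample-wise inputs in $\mathcal D(\Delta)$ with at least $d$ samples per node, $r\le d/2$ and $\lambda_r\ge\Delta/(3N)$. The optimal cost on the worst input is as follows.*

| Protocol | $\Delta<1/N$ | $1/N<\Delta<1/\sqrt N$ | $\Delta>1/\sqrt N$ |
|---|---|---|---|
| Deterministic | $\tilde O(rd)$ | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^2)$ |
| Error-free randomized, expected cost | $\tilde O(rd)$ | $\tilde O(rd)$ | $\tilde\Theta(d^2)$ |

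*For failure probability $p\le e^{-C'r}$, where $C'=C'(N,\Delta)$, the optimal cost is*
$$\tilde\Theta\big(d\min\{d,\log(1/p)\}\big).$$
*This holds for a fixed bit budget when $\Delta>1/N$, and also for expected cost when $\Delta>1/\sqrt N$.*

*For feature-wise data with $d/N\ge2r$ features per node, the table holds with $rn$ and $nd$ in place of $rd$ and $d^2$.*

*Proof.* The upper bounds in the table follow from Theorem 1 with $b=\Delta$. Use $\tau_r\le N\Delta\lambda_r$ below the thresholds and $K\le k_0$ above them. The upper bound for $p>0$ is proved at the end of Appendix A.

For expected cost, apply Theorem 3 with $a=b=\Delta$. A protocol with a fixed budget can be cut off at that budget on every input, so in that case apply Theorem 3 with $a=1$ and $b=\Delta$. ∎

Thus, above $1/\sqrt N$, no algorithm can combine an error-free stopping rule with the communication cost of S-DOT. Up to logarithms, it must send as many bits as there are entries in a covariance matrix. In the setting of F-DOT, it must send as many as there are entries in the raw data.

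## V. An Example with Gaussian Data

The synthetic experiments in [1] use Gaussian samples. The obstruction appears for such data when the local sample size is comparable to the dimension.

**Corollary 2.** *Let $r=1$, and fix $N$, $\phi>0$ and $\beta>\sqrt{\phi/N}$. Draw a uniform unit vector $v$, and give each node $\lfloor d/\phi\rfloor$ independent samples from $\mathcal N(0,I+\beta vv^\top)$. Scale the data by a small constant multiple of $n^{-1/2}$, so that the normalization holds with probability tending to one. Put*
$$\lambda^*=(1+\beta)\Big(1+\frac\phi{N\beta}\Big),\qquad\tau^*=(1+\sqrt\phi)^2.$$
*For every sufficiently small fixed $\varepsilon$, as $d\to\infty$:*

- *If $\lambda^*>\tau^*$, deterministic Cert-DOT with $b=1$ sends $\tilde O(d)$ bits with probability tending to one.*
- *If $\lambda^*<\tau^*$, every protocol that is error-free on $\mathcal D(1)$ has expected cost $\Omega(d^2)$.*

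*Proof.* We suppress the scaling constant. By [21], $\lambda_1\to\lambda^*$, $\lambda_2\to(1+\sqrt{\phi/N})^2<\lambda^*$ and $N\lambda_2(S_i)\to\tau^*$ in probability. In the first case, Theorem 1 applies with $K=1$ for a small fixed $\eta$.

In the second case, choose $\eta\in(0,1)$ with $(1+\eta)\lambda^*<\tau^*$. The spectrum of $NS_i$ converges to the Marchenko–Pastur law, which has positive mass in every neighborhood of its upper edge $\tau^*$. Hence $K((1+\eta)\lambda_1)=\Omega(d)$ with probability tending to one. The data distribution and all these events are invariant under $A\mapsto OA$, so Theorem 2 applies. ∎

At $\beta=\sqrt\phi$ we still have $\lambda^*<\tau^*$. Certification can therefore be quadratic even when each node already sees the spike as an outlier in its own spectrum, which happens for $\beta>\sqrt\phi$.

## VI. Conclusion

The communication needed to stop distributed PSA with certainty is governed by the local spectra through (1). A promised eigengap makes certification nearly linear for all inputs below $\Delta=1/\sqrt N$, and it makes random initialization unnecessary below $\Delta=1/N$. Neither threshold can be raised.

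We have not determined the cost exactly at the thresholds. We have also not optimized the dependence on $N$, on $1/(1-\Delta_r)$, or on logarithmic factors.

## Appendix A: Proof of Theorem 1

**Soundness.** Put $t_0=\|PSP\|$. Suppose $t_0>\tau_k+\xi$, and let $x$ be a unit top eigenvector of $PSP$. Then $Px=x$, and (2) gives $\|Y^\top x\|^2>\xi$. Hence $z\ge t_0^T\sqrt\xi\ge t_0^T\xi$. In all cases, therefore, $t_0\le t$. If the test passes, the exact values satisfy
$$\rho\le\xi^2,\qquad bt_0\le\theta-\xi.\tag{3}$$

The block diagonal matrix $S^\circ=\hat UH\hat U^\top+PSP$ satisfies $\|S-S^\circ\|=\rho$. It has at least $r+1$ eigenvalues that are at least $\min(\theta,t_0)$, and at most $r-1$ eigenvalues above $\max(\theta,t_0)$. On $\mathcal D(b)$, Weyl's inequality therefore gives
$$\min(\theta,t_0)\le b\max(\theta,t_0)+2\xi^2.$$

If $t_0\ge\theta$, this contradicts (3). Thus $t_0<\theta$ and $t_0\le b\theta+2\xi^2$. Adding the second inequality of (3) gives $(1+b)(\theta-t_0)\ge\xi-2\xi^2$, so $\theta-t_0\ge\xi/3$. By the Courant–Fischer theorem, $\lambda_{r+1}\le t_0$. Proposition 1(d) now yields
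$$\|UU^\top-\hat U\hat U^\top\|\le3\xi\le\varepsilon.$$

For feature-wise data, $A^\top\hat UH^{-1/2}$ has orthonormal columns. Its component outside the principal subspace of $M$ has norm at most $3\xi\sqrt{\lambda_{r+1}/\theta}\le3\xi$. Since $\theta\ge\xi$, rounding $H$ symmetrically within $e_0\le\xi^2$ changes $\hat Q\hat Q^\top$ by at most $2\xi$. The total error is at most $5\xi\le\varepsilon$.

**A sufficient condition for stopping.** Suppose
$$j\ge C\Lambda,\qquad b\tau_k\le(1-\eta)\lambda_r,\qquad\sigma_r(U^\top[Y,\Omega])\ge\xi.\tag{4}$$
For large enough $C$, the first condition ensures that the trial is run and that
$$\Delta_r^T\le\xi^5,\qquad 2^{1/j}\Delta_r\le\frac{1+\Delta_r}2,\qquad \xi\le\min\Big\{\frac{\eta\lambda_r(1-\Delta_r)}{12},\frac1{16m^2}\Big\}.$$
In particular, $e_0\le\xi^5\lambda_r^T$. If $Z$ is the matrix computed in Step 2, then
$$\|(I-UU^\top)\hat U\|\le\frac{\|(I-UU^\top)Z\|}{\sigma_r(Z)}\le\frac{2\lambda_{r+1}^T+e_0}{\xi\lambda_r^T-e_0}\le\xi^3.\tag{5}$$

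It follows that $\rho\le2\xi^3$, $\theta\ge\lambda_r-\xi^6$ and $t_0\le\lambda_{r+1}+2\xi^3$. The value of $z$ used in the test is at most $t_0^T+2e_0\le(t_0+\xi)^T$. Consequently,
$$bt\le\max\{b\tau_k,\,2^{1/j}\lambda_{r+1}\}+4\xi.$$
The tested value of $\theta-bt$ is at least $\lambda_r\min\{\eta,(1-\Delta_r)/2\}-5\xi\ge\xi$. The tested residual is at most $\xi^2$. So the trial stops.

**The starting block.** If $\tau_k\le(1-\eta)\lambda_r$, then (2) gives $\sigma_r(U^\top Y)^2\ge\eta\lambda_r$. The last condition of (4) then holds without randomness.

For the random start, let $\Omega_0$ be standard Gaussian with $m$ rows and $r+q-1\le m$ columns, where $q\ge1$. The distance of each row of $U^\top\Omega_0$ from the span of the other rows has the $\chi_q$ distribution. It is below $1/(4r)$ with probability at most $(4r)^{-q}$. Hence $\sigma_r(U^\top\Omega_0)\ge1/(4r^{3/2})$ except with probability $4^{-q}$.

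By Proposition 1(c), $\|\Omega_0\|\le4\sqrt m$ except with probability $e^{-2m}\le4^{-q}$. Thus $\Omega=\Omega_0/\|\Omega_0\|$ satisfies
$$\Pr\big[\sigma_r(U^\top\Omega)<1/(16m^2)\big]\le2^{-q}.\tag{6}$$
Cert-DOT uses $q=2$.

**Total cost.** Let $K$ be the value appearing in the relevant bound of the theorem. Some tested $k$ lies in $[K,2K]$. Once $2^s\ge2K\lceil C\Lambda\rceil^5$, that trial satisfies (4) with probability at least $3/4$ in each round, and surely in the deterministic case. Round $s$ costs $O(N^2m2^s\log m)$. Summing the resulting geometric series proves the theorem. ∎

**The upper bound for $p>0$ in Corollary 1.** Run Step 2 once, without $Y$, using $q=\lceil\log_2(1/p)\rceil$. Choose $j=O(\log m)$ large enough for the whole input class. If $r+q-1>m$, use $\Omega=I$ instead. By (5) and (6), the output is correct with probability at least $1-p$, and the cost is $\tilde O(m\min\{m,r+q\})$.

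## Appendix B: Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Let $U_i$ be an orthonormal basis of $E_i$, and let $Z$ be an $m\times k$ standard Gaussian matrix independent of $O$. By the polar decomposition of a Gaussian matrix, $G=OU_i(Z^\top Z)^{1/2}$ is standard Gaussian. Its columns $g_1,\dots,g_k$ are independent and lie in $OE_i$. Therefore
$$\sum_{l=1}^kI(\Pi;g_l)\le I(\Pi;G)\le\mathrm{Ent}(\Pi).$$

Choose $l$ with $I(\Pi;g_l)\le\mathrm{Ent}(\Pi)/k$. Conditionally on each value of $\Pi$, couple $g_l$ with $g\sim\gamma$ using Proposition 1(a). Then $g$ is independent of $\Pi$, and $\mathbb E\|g-g_l\|^2\le2\,\mathrm{Ent}(\Pi)/k$.

Draw $O_i$ from the conditional law of $O$ given $(\Pi,g_l)$, so that $g_l\in O_iE_i$ almost surely. The law of $(\Pi,g)$ is the same for every $i$. We can therefore join the $N$ couplings by drawing the $O_i$ independently given $(\Pi,g)$. ∎

**Proof of Theorem 2.** Put $k=K((1+\eta)\lambda_r)$, $\sigma=\sqrt{\lambda_r}$ and $\delta=\eta\sigma/200$. The claim is trivial if $k=r$. Otherwise,
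$$\sum_i\lambda_k(S_i)>(1+\eta)\sigma^2.\tag{7}$$
It suffices to prove the bound for each fixed seed. Let $B$ be the expected cost over $O$ for that seed. We may assume $B<\infty$.

*Step 1: Refine the transcript.* Let $A_{(r)}=U\Sigma V^\top$ be the best rank-$r$ approximation of $A$. Split $V$ into row blocks $V_i$ matching the blocks $A_i$. Let $W$ be the span of the columns of all the matrices $A_iV_i$. Then $\dim W\le Nr$, and $W$ contains the columns of $U$ because $\sum_iA_iV_i=U\Sigma$.

Partition the rotations on which the protocol halts into classes such that any $O,O'$ in one class satisfy three conditions:

- The inputs $OA$ and $O'A$ produce the same transcript.
- $\|(O-O')w\|\le\delta\|w\|$ for all $w\in W$.
- Each node's part of $\hat Q$ differs by at most $\delta/\sqrt N$ in spectral norm between the two inputs.

Correct outputs have norm at most $2$, and $d\le m$. By the volumetric covering bound, the last two conditions require at most $(CN/\delta)^{2Nrm}$ cells per transcript. Transcripts are prefix-free, so their entropy is at most $B$. The class label $\Pi$ therefore satisfies
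$$\mathrm{Ent}(\Pi)\le B+CNrm\log\frac{2N}{\eta\lambda_r}.\tag{8}$$
Fix a representative $O_0=O_0(\Pi)$ of each class.

*Step 2: Mix rotations from one class.* Take any $O_1,\dots,O_N$ in the class of $O_0$, and form the normalized input
$$A'=[O_1A_1,\dots,O_NA_N].$$
By the rectangle property, $A'$ produces the same transcript, and node $i$ outputs what it outputs on $O_iA$. The output on $A'$ is thus within $\delta$ of the output on $O_0A$.

Both outputs are correct. Hence some top-$r$ spectral projector $P'$ of the covariance matrix of $A'$ is within $2\varepsilon+3\delta\le5\delta$ of the corresponding projector for $O_0A$. The latter is $O_0UU^\top O_0^\top$ for sample-wise data and $VV^\top$ for feature-wise data.

Let $A'_{(r)}$ be $P'A'$ in the first case and $A'P'$ in the second. It is a best rank-$r$ approximation of $A'$. We claim that
$$\|A'_{(r)}-O_0A_{(r)}\|\le6\delta.\tag{9}$$

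For sample-wise data, the $i$th block of $U^\top O_0^\top A'-U^\top A$ is $U^\top(O_0-O_i)^\top O_iA_i$. Its norm is at most $\delta/\sqrt N$, so the whole matrix has norm at most $\delta$.

For feature-wise data, every unit vector $x\in\mathbb R^r$ satisfies
$$\|(A'-O_0A)Vx\|\le\delta\sum_i\|A_iV_ix\|\le\frac\delta{\sqrt N}\sum_i\|V_ix\|\le\delta.$$

Since $\|A'\|\le1$, replacing the projector costs at most another $5\delta$ in either case. This proves (9).

By (9), $\|A'-A'_{(r)}\|\le\sigma_r(A'_{(r)})\le\sigma+6\delta$. Applying (9) once more gives, for every $g\in\mathbb R^m$,
$$\|g^\top A'\|\le(\sigma+12\delta)\|g\|+\|U^\top O_0^\top g\|.\tag{10}$$

*Step 3: Align the local eigenspaces.* Apply Lemma 1 with $E_i$ a top-$k$ eigenspace of $S_i$. Almost surely, all the $O_i$ lie in the class $\Pi$, so (10) holds. Since $g$ is independent of $O_0$, Minkowski's inequality and the assumption on $m$ give
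$$\mathbb E\|g^\top A'\|^2\le m\big(\sigma+12\delta+\sqrt{r/m}\big)^2\le m\sigma^2(1+\eta/8)^2\le m\sigma^2(1+\eta/3).$$

On the other hand,
$$\|g^\top A'\|^2\ge\sum_i\lambda_k(S_i)\big(\|g\|^2-\mathrm{dist}(g,O_iE_i)^2\big).$$
Taking expectations and using (7), we obtain
$$(1+\eta)\Big(1-\frac{2\,\mathrm{Ent}(\Pi)}{km}\Big)\le1+\frac\eta3.$$
Hence $\mathrm{Ent}(\Pi)\ge\eta km/6$. Combining this with (8) proves the theorem. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Put $\alpha=\sqrt{1-\delta^2}$. For a bounded probability density $f$ with respect to $\gamma$, Jensen's inequality gives
$$\log\mathbb E_\gamma f^{\delta^2}=\log\mathbb E_{f\gamma}f^{-\alpha^2}\ge-\alpha^2D(f\gamma\|\gamma).$$
By Proposition 1(b),
$$-\mathbb E_\gamma\log\mathcal Tf\le\delta^{-2}D(f\gamma\|\gamma).\tag{11}$$

Fix the seed and a transcript $\pi$ with $\mathbb P_0(\pi)>0$. Let $R_1\times\dots\times R_N$ be its rectangle, so that $\mathbb P_0(\pi)=\prod_i\gamma(R_i)$. Let $f_{il}$ be the density, with respect to $\gamma$, of column $l$ of $Z_i$ given $Z_i\in R_i$. It is bounded by $1/\gamma(R_i)$. Superadditivity of relative entropy with respect to a product measure gives
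$$\sum_{l=1}^hD(f_{il}\gamma\|\gamma)\le\log\frac1{\gamma(R_i)}.$$

Under $\mathbb P_1$, the blocks are independent given $(J,g)$. Hence
$$\mathbb P_1(\pi\mid J,g)=\mathbb P_0(\pi)\prod_i\mathcal Tf_{iJ}(g).$$
By (11),
$$\mathbb E_{J,g}\log\frac{\mathbb P_0(\pi)}{\mathbb P_1(\pi\mid J,g)}\le\frac1{\delta^2h}\log\frac1{\mathbb P_0(\pi)}.$$
Average over $\pi\sim\mathbb P_0$ and over the seed. The transcript entropy is at most $L$, which proves the lemma. ∎

**Proof of Theorem 3.** Set
$$\delta=\eta/50,\qquad \ell=m-r,\qquad h=\lfloor\delta^2ab\,k_0/2\rfloor,\qquad\mu=b(1-4\delta)^2.$$
The hypotheses give $\ell\ge m/2$, $512\le h\le\delta^2ab\,\ell$ and $h\ge\delta^2ab\,k_0/4$.

*Step 1: Construct the inputs.* Let $G\in\mathbb R^{\ell\times Nh}$ be the concatenation of the matrices received by the nodes in Lemma 2, divided by $\sqrt{N\ell}$. Define
$$A=\frac1{\sqrt{2N}}\begin{bmatrix}\sqrt2\,I_{r-1}&0&0\\0&\sqrt\mu&0\\0&0&G\end{bmatrix}.$$
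Node 1 holds the first $r$ columns. Each node holds its own $h$ columns of $G$ and pads its block with zeros. A node whose block violates the normalization replaces it by zero; this does not happen on the events used below.

Write $\bar Z=[Z_1,\dots,Z_N]/\sqrt{N\ell}$ and
$$\nu=N^{-1/2}+2\delta\sqrt{ab}=(1-48\delta)\sqrt{ab}.$$
Then $\nu<3/4$ and $\nu^2<a\mu$. By Proposition 1(c), the event $\mathcal E=\{\|\bar Z\|\le\nu\}$ fails with probability at most
$$p_0:=\exp(-\delta^2abN\ell/2)\le1/8.$$

Under $\mathbb P_0$ and on $\mathcal E$, the input is normalized, lies in $\mathcal D(a)$, and has $\lambda_r=\mu/(2N)\ge b/(3N)$.

*Step 2: Check that the planted input keeps the promise.* Let $u=g/\|g\|$. Let $w\in\mathbb R^{Nh}$ have entries $N^{-1/2}$ at the $N$ columns indexed by $J$, and zeros elsewhere. Let $\mathcal G$ be the event $|\|g\|/\sqrt\ell-1|\le\delta$. By Chebyshev's inequality, $\Pr(\mathcal G^c)\le2/(\delta^2\ell)\le1/8$.

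Under $\mathbb P_1$,
$$G=\tilde Z+\sqrt{1-\delta^2}\,\frac g{\sqrt\ell}\,w^\top,$$
where $\tilde Z$ is $\bar Z$ with those $N$ columns multiplied by $\delta$. On $\mathcal E\cap\mathcal G$, we have $\|\tilde Z\|\le\nu$ and $\|\tilde Zw\|\le\delta$. Therefore
$$u^\top Gw\ge1-3\delta,\qquad\|Gw\|\le1+2\delta.$$
The identity $GG^\top=(Gw)(Gw)^\top+\tilde Z(I-ww^\top)\tilde Z^\top$ now gives
$$\sigma_2(G)\le\nu,\qquad(1-3\delta)^2\le\sigma_1(G)^2\le(1+2\delta)^2+\nu^2<2.$$

Since $\nu^2<\mu<b\sigma_1(G)^2$, the input is normalized, lies in $\mathcal D(b)$, and has $\lambda_r\ge b/(3N)$. Its principal subspace is spanned by the first $r-1$ coordinate vectors and a top singular vector $q$ of $G$. This is the left singular vector for sample-wise data and the right one for feature-wise data.

Let $y=u$ in the first case and $y=w$ in the second, embedded in $\mathbb R^d$. The Rayleigh quotient of $y$ gives
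$$(1-3\delta)^2\le\nu^2+(1+2\delta)^2\langle q,y\rangle^2.$$
As $\delta\le1/50$ and $\nu<3/4$, it follows that $|\langle q,y\rangle|\ge1/2$.

*Step 3: Publish one direction of the output.* Cut off the protocol after $8B$ bits. If it has halted by then, node 1 chooses a unit vector $\zeta\in\mathbb R^r$ annihilated by the first $r-1$ rows of $\hat Q$, which it holds. It announces a unit vector $\zeta'$ within $1/25$ of $\zeta$, using $O(r)$ bits.

The nodes round the entries of $\hat Q\zeta'$ toward zero to multiples of $1/(20\sqrt d)$ and announce them in signed unary. Call the result $\hat x$. If the output is correct, this takes at most $23d$ bits, and $\|\hat x-\hat Q\zeta\|\le0.1$. Set $\hat x=0$ if either budget is exceeded or if $\|\hat x\|>2$. The extended protocol always sends at most $L=8B+Cd$ bits.

Suppose that, under $\mathbb P_1$ and on $\mathcal E\cap\mathcal G$, the protocol halts in time with a correct output. The singular values of $\hat Q$ lie in $[\sqrt{0.9},\sqrt{1.1}]$. Since $\|(I-QQ^\top)\hat Q\hat Q^\top\|\le0.1$, we have $\|(I-QQ^\top)\hat Q\|\le0.11$.

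The first $r-1$ entries of $\hat Q\zeta$ vanish, so $|\langle\hat Q\zeta,q\rangle|\ge\sqrt{0.9-0.11^2}\ge0.94$. Consequently,
$$|\langle\hat x,y\rangle|\ge0.47-0.11-0.1>1/4.\tag{12}$$

*Step 4: Change the measure.* Let $F$ be the event that the original protocol halts within $8B$ bits, that $\mathcal G$ holds, and that $|\langle\hat x,y\rangle|\le1/4$. It is determined by the seed, the extended transcript, $J$ and $g$.

Under $\mathbb P_0$, the vector $y$ is independent of $\hat x$ and satisfies $\mathbb E\,yy^\top\preceq I/h$. The last condition in $F$ therefore fails with probability at most $64/h\le1/8$. By Markov's inequality, the probability that $\mathcal E$ holds and the protocol exceeds $8B$ bits is at most $1/8$. Adding the failure probabilities of $\mathcal E$ and $\mathcal G$ gives $\mathbb P_0(F)\ge1/2$.

Under $\mathbb P_1$, (12) shows that on $F\cap\mathcal E$ the protocol halts incorrectly on a promised input. Hence $\mathbb P_1(F)\le p+p_0$. Lemma 2 and the data processing inequality give
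$$\frac{8B+Cd}{\delta^2h}\ge\frac12\log\frac1{p+p_0}-\log2\ge\frac12\min\Big\{\log\frac1p,\frac{\delta^2abNm}4\Big\}-2.$$
Substituting $h\ge\delta^2ab\,k_0/4$ and $\delta=\eta/50$, and using $\delta^2h\le d$, proves the theorem. ∎
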